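# DENOISING EVERY FINITE METRIC: SHARP STRETCH THRESHOLDS AT THREE AND FIVE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Existing guarantees for denoising latent distances assume that every small ball contains many points, and their rates deteriorate with dimension. We remove this assumption and determine what the triangle inequality alone allows. An estimator of stretch $K$ reports an interval $[\widehat d,K\widehat d]$ for each pair. Its error is the mean distance from the truth to the interval, at the worst vertex. For an arbitrary metric on $n$ points, observed through a known link with sampling rate $s$, we give a polynomial-time estimator with error $O(\sqrt{\log n/(sn)})$ at every stretch above 5. Both the rate and the constant 5 are optimal: for random graphs, the error stays bounded away from zero at every stretch below 5. For distances observed in Gaussian noise, the minimax error has three regimes. It is of constant order for $K<3$, equals $\exp(-\Theta(\sqrt{\log n}))$ for $3<K<5$, and is of order $\sqrt{\log n/n}$ for $K\ge5$.

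## 1 INTRODUCTION

A distance that is measured once can be denoised only with the help of other pairs. The usual method replaces each point by a cluster of nearby points and averages. Anonymous (2026) and Huang et al. (2026b) showed that this method needs no manifold structure. If every ball of radius $r$ has mass at least $r^D$, an exhaustive search recovers distances with additive error of order $(\log n/(sn))^{1/(D+2)}$. Huang et al. (2026b) also prove a matching lower bound.

This theory removes coordinates but keeps the curse of dimension. Once $D$ is comparable to $\log n$, the error no longer tends to zero. Some obstruction is unavoidable, because any symmetric array with off-diagonal entries in $[1,2]$ is a metric, and such an array has no redundancy.

That example rules out only approximation within a factor below 2. General metrics are usually approximated up to a constant factor, called the stretch. We show that constant stretch removes both the mass assumption and the dependence on dimension, and we identify the constant.

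**Central question.** If nothing is known about a latent metric beyond the triangle inequality, within what factor can its distances be recovered, and at what rate?

**Contributions.**

1. **Every metric can be denoised.** Any stretch above 5 allows error $O(\sqrt{\log n/(sn)})$ at every vertex, in polynomial time. The result covers missing data and nonlinear links that are informative only locally.
2. **Five is the threshold for graphs.** Below stretch 5, no estimator is consistent. No larger stretch improves the rate.
3. **Lower mass does not move the threshold.** Below stretch 5, the graph error is still at least of order $n^{-2/D}$ on spaces with lower mass $r^D$.
4. **Gaussian noise has two thresholds.** Consistency begins at stretch 3. Polynomial rates begin at stretch 5, where the optimal rate is already attained.

**Why lower mass is not needed.** We do not require a point to have close neighbors. Each point receives a proxy that is nearly as tight as the data allow, however wide that is. The triangle inequality then shows that few pairs are much closer than the proxy radius. All other pairs can be estimated within a constant factor.

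**Paper organization.** Section 2 defines the loss and explains the constant 5. Section 3 states the theorems, and Section 4 outlines the estimators. Sections 5 and 6 cover earlier work and open questions. The appendix contains all proofs.

## 2 PROBLEM FORMULATION AND STRETCH PRINCIPLE

### 2.1 Observation model

Let $V=[n]$ with $n\ge16$, and let $d$ be an arbitrary pseudometric on $V$. Samples from a metric measure space are covered by conditioning on the sampled points. For each unordered pair we observe

$$Z_{uv}=B_{uv}\widetilde Z_{uv},\qquad B_{uv}\sim\operatorname{Bernoulli}(s),\qquad \mathbb E\widetilde Z_{uv}=p(d(u,v)).\tag{1}$$

All the variables $B_{uv},\widetilde Z_{uv}$ are independent, and each $\widetilde Z_{uv}-\mathbb E\widetilde Z_{uv}$ is $\sigma$-subgaussian. The link $p$ is bounded and non-increasing, and for constants $0<\ell_p\le L_p$,

$$\ell_p(b-a)\le p(a)-p(b)\le L_p(b-a),\qquad 0\le a\le b\le1.\tag{2}$$

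The unit of length is thus the width of the informative window. The link may be flat beyond it, so the target is $\bar d=\min\{d,1\}$. When the window covers the diameter, $\bar d=d$.

The estimator knows $p,s,\sigma$. Unless stated otherwise, constants $c,C>0$ depend only on $p$ and $\sigma$. We write

$$\delta=\sqrt{\frac{\log n}{sn}}.$$

Two special cases appear below.

- In the **graph model**, $\widetilde Z_{uv}$ is Bernoulli and $0\le p\le p(0)<1$.
- In the **Gaussian model**, $d\le1$, $s=1$ and $Z_{uv}=d(u,v)+N(0,1)$. This is (1) after a change of sign.

### 2.2 Stretch and error

For $K\ge1$ and $y\ge0$, the distance from $x$ to $[y,Ky]$ is

$$\operatorname{err}_K(y,x)=(y-x)_++(x-Ky)_+.$$

An estimator assigns a number $\widehat d(u,v)\ge0$ to each ordered pair. Its loss and the minimax risk are

$$\mathcal L_K=\max_{u\in V}\frac1n\sum_{v\ne u}\operatorname{err}_K\big(\widehat d(u,v),\bar d(u,v)\big),\qquad \mathcal R_K=\inf_{\widehat d}\sup_d\mathbb E\,\mathcal L_K.\tag{3}$$

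At $K=1$ this is the mean absolute error of the worst row. Since $\operatorname{err}_K$ is convex in $y$, symmetrizing $\widehat d$ preserves the resulting bound on the mean over all pairs.

The average over $v$ cannot be replaced by a maximum. In the space with all distances equal to 1, setting one distance to 0 leaves a pseudometric and changes only one observation. No finite stretch covers both values.

### 2.3 Where the factor five comes from

Suppose a vertex $v$ has a *proxy*: a probability vector $q_v$ whose mean distance from $v$ is at most $\rho_v$. Let $m$ be the mean distance from $u$ to this proxy. Then $|d(u,v)-m|\le\rho_v$, so the estimate $\widehat d(u,v)=(m+\rho_v)/5$ satisfies

$$d(u,v)\le5\widehat d(u,v),\qquad \widehat d(u,v)-d(u,v)\le\tfrac25\big(\rho_v-2d(u,v)\big).\tag{4}$$

The interval can miss only when $d(u,v)<\rho_v/2$. Any two vertices with this property are closer to each other than the mean of their proxy radii. If there were many of them, they would be better proxies for one another. The main task is to turn this observation into an efficient procedure that works with noisy data.

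The same constant appears in a simple obstruction. Take two groups, with distance 2 inside each group. The cross distances may be chosen freely from $\{1,3\}$, or freely from $\{3-\gamma,5-\gamma\}$. If the extreme values $1$ and $5-\gamma$ are suitably rare, random choices of the two kinds generate the same graph law.

## 3 GUARANTEES, STRETCH REGIMES, AND LIMITS

### 3.1 Upper bounds for arbitrary metrics

**Theorem 3.1 (Denoising without lower mass).** *Assume (1)–(2), and let $0<\varepsilon\le1$. There is a polynomial-time estimator with values in $[0,1]$ such that, for every pseudometric $d$, with probability at least $1-Cn^{-8}$,*

$$\mathcal L_{5+\varepsilon}\le\frac{C}{\varepsilon^2}\sqrt{\frac{\log n}{sn}}.$$

For such an estimator $\mathcal L_5\le\mathcal L_{5+\varepsilon}+\varepsilon$. Optimizing over $\varepsilon$ gives $\mathcal R_5\le C\delta^{1/3}$.

Gaussian observations reveal more than their means, and this creates an intermediate regime.

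**Theorem 3.2 (Three regimes).** *In the Gaussian model, for fixed $K$ and $n\to\infty$,*

$$\mathcal R_K=\begin{cases}\Theta(1),&1\le K<3,\\[2pt] \exp\big(-\Theta(\sqrt{\log n})\big),&3<K<5,\\[2pt] \Theta\big(\sqrt{\log n/n}\big),&K\ge5.\end{cases}$$

*The implied constants depend only on $K$, and polynomial-time estimators attain all three upper bounds. At $K=3$, the risk tends to zero and is at least $\exp(-C\sqrt{\log n})$.*

Running times count real arithmetic operations and evaluations of $p$. The estimators also solve convex programs and compute matrix exponentials, for which inverse-polynomial accuracy suffices. We have not optimized the degree of the polynomial.

### 3.2 Information-theoretic limits for graphs

**Theorem 3.3 (Lower bounds).** *In the graph model, the following hold for every $s\in(0,1]$.*

1. *If $1\le K<5$, then $\mathcal R_K\ge c(5-K)^2$.*
2. *Let $1\le K<5$ and $D\ge1$. For every estimator there is a finite metric probability space with $\mu(B(x,r))\ge r^D$ for all $x$ and $0<r\le1$ on which an i.i.d. sample of size $n$ gives $\mathbb E\mathcal L_K\ge c(5-K)^2n^{-2/D}$.*
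3. *For every $K\ge1$, $\mathcal R_K\ge c\min\{\delta,1\}/K$.*

### 3.3 Interpreting the thresholds

**Table 1:** Order of the minimax risk over all pseudometrics, for fixed $K$ and $\delta\to0$.

| Stretch | Graph model | Gaussian model |
|---|---|---|
| $1\le K<3$ | $1$ | $1$ |
| $3<K<5$ | $1$ | $\exp(-\Theta(\sqrt{\log n}))$ |
| $K=5$ | between $\delta$ and $\delta^{1/3}$ | $\delta$ |
| $K>5$ | $\delta$ | $\delta$ |

Under lower mass $r^D$, uniform additive error $r$ requires $sn\gtrsim r^{-D-2}\log n$, and our results do not change that. They show that error $r$ in the weaker loss (3) requires only $sn\asymp r^{-2}\log n$, on every metric, once the stretch exceeds 5.

This gain comes from the stretch. By Theorem 3.3(2), averaging over $v$ with any stretch below 5 still leaves an exponent of order $1/D$.

## 4 ALGORITHMIC CONSTRUCTION AND PROOF LOGIC

To estimate row $u$, we build proxies without using the observations at $u$. We then average those observations over the proxies.

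### 4.1 Proxies from confidence ellipsoids

In the Gaussian model, we process the vertices in order and place a confidence ellipsoid around each row. The radius $\rho_v$ is the highest level to which all entries of the row can be raised inside the ellipsoid. Convex duality supplies a proxy of that radius.

A barrier potential chooses the ellipsoids so that the row corrections together have small operator norm. Summing over the vertices with $d(u,v)<\rho_v/2$ then bounds the total error in (4).

### 4.2 Proxies from calibrated matchings

For a nonlinear link, one mean over a proxy is not enough to apply the triangle inequality with a sharp constant. We also need to control the mean over the part of the proxy that lies in an unknown ball around $u$.

We therefore build a weighted graph one pair at a time, choosing each weight before reading that pair's observation. On every large rectangle, the selected pairs are short on average. Among vertices that have not reached a prescribed weighted degree, the rejected pairs are long on average.

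These two properties give a test that separates $d(u,v)\le t$ from $d(u,v)>(5+\varepsilon)t$, with $O(\delta n/(\varepsilon^2t))$ mistakes per row. Summing the tests over $t$ would lose a logarithm. We avoid this loss by reusing the first proxy found near $u$ at all much larger scales.

### 4.3 Deconvolution below stretch five

Gaussian noise permits unbiased estimation of polynomials of a distance. We use this to count the vertices $w$ with $d(u,w)\le t$ and $d(v,w)\le2t$. Such a vertex certifies $d(u,v)\le3t$.

The stretch-5 estimator first restricts attention to distances of order $t$. Polynomials of degree about $\sqrt{\log n}$ then suffice. A moment-matching construction of the same degree gives the lower bound.

## 5 RELATION TO PRIOR WORK

The model and the use of clusters as proxies follow Anonymous (2026) and Huang et al. (2026b). Distance denoising on manifolds and geodesic spaces is studied by Fefferman et al. (2020; 2025) and Huang et al. (2026a). These works seek additive accuracy under volume assumptions. Metric repair allows arbitrary metrics, but it fits the observed array and does not estimate a latent one (Cohen-Addad et al., 2022).

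Stretch is the standard measure for distance oracles (Thorup & Zwick, 2005). Approximating most distances through nearby landmarks goes back to Kleinberg et al. (2009) and Chan et al. (2006), who have access to exact distances. Our lower-bound priors are two-type examples of the random metrics that Elek (2012) uses to describe limits of metric measure spaces.

Several tools are borrowed. The barrier in Appendix B is that of Batson et al. (2012). The trace-exponential potential comes from matrix concentration (Tropp, 2012) and was used for online matrix prediction by Foster et al. (2018). Choosing a forecast to cancel the drift is defensive forecasting (Vovk et al., 2005), and the resulting guarantee is a form of multicalibration (Hébert-Johnson et al., 2018). Unbiased polynomial estimation and moment matching follow Lepski et al. (1999) and Cai & Low (2011). To our knowledge, the stretch thresholds and the rates in Table 1 are new.

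## 6 OPEN QUESTIONS

1. What is the graph rate at exactly $K=5$, and what is the Gaussian rate at exactly $K=3$?
2. Does the threshold increase if $\widehat d$ must itself be a metric?
3. When the link is unknown, within what factor can distances be ordered?
4. Can the guarantee of Theorem 3.1 be attained in time nearly linear in the size of the input and output?

## A NOTATION AND PROBABILITY TOOLS

**Appendix organization.** Appendices B and E prove the Gaussian upper bounds. Appendices C and D prove Theorem 3.1. Appendix F proves the lower bounds and completes Theorems 3.2 and 3.3.

### A.1 Normalization

Put $\Lambda=\max\{L_p,\ p(0)-\inf p\}$ and $\ell=\ell_p/\Lambda\le1$. Define

$$F(x)=\frac{p(0)-p(x)}\Lambda,\qquad A_{uv}=F(d(u,v)),\qquad Y_{uv}=\frac{p(0)-Z_{uv}/s}\Lambda,$$

with $Y_{uu}=0$. Then $\mathbb EY=A$, the function $F$ is nondecreasing, and

$$\ell\min\{x,1\}\le F(x)\le\min\{x,1\},\qquad F(b)-F(a)\ge\ell(b-a)\quad(0\le a\le b\le1).\tag{5}$$

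In the Gaussian model, $Y=Z$ and $A=d$. Matrix norms are operator norms.

**Lemma A.1 (Scalar concentration).** *There is $C_0\ge1$ such that*

$$\mathbb Ee^{\beta(Y_{uv}-A_{uv})}\le e^{C_0\beta^2/s}\qquad\text{for }|\beta|\le s/C_0.\tag{6}$$

*If $q$ is a fixed probability vector with entries at most $1/k$, where $k\ge(\log n)/s$, then for each $u$,*

$$\Pr\big\{|((Y-A)q)_u|>11C_0\delta\sqrt{n/k}\big\}\le2n^{-10}.$$

*Proof.* For $|x|\le1$, subgaussianity and boundedness of $p$ give $\mathbb Ee^{x\widetilde Z}\le1+x\mathbb E\widetilde Z+Cx^2$. Hence

$$\log\mathbb Ee^{xZ}\le s(\mathbb Ee^{x\widetilde Z}-1)\le x\mathbb EZ+Csx^2.$$

Taking $x=-\beta/(s\Lambda)$ proves (6). Since $\|q\|_2^2\le1/k$, independence gives $\mathbb E\exp\{\pm\beta k((Y-A)q)_u\}\le e^{C_0\beta^2k/s}$. Apply Markov's inequality with $\beta=\sqrt{s\log n/k}/C_0$. □

### A.2 A matrix potential

For $k\ge(\log n)/s$, put

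$$\beta=\frac{\sqrt{s\log n/k}}{2C_0},\qquad\alpha=\frac{8C_0\beta^2}s.$$

For a pair $\{v,w\}$, let $E=\mathbf e_v\mathbf e_w^\top+\mathbf e_w\mathbf e_v^\top$ and $J=\operatorname{diag}(E,-E)$. Then $J^2$ is a diagonal projection and $J^3=J$.

The *$k$-update* of a symmetric $2n\times2n$ matrix $H$, with weight $\omega\in[0,1]$ and forecast $m\in[0,1]$, is

$$H'=H+\omega\big(\beta(Y_{vw}-m)J-\alpha J^2\big).$$

Its *slope* is $g=\beta\operatorname{tr}[J\exp(H-\alpha J^2)]$. The slope does not depend on $\omega$, $m$ or $Y_{vw}$.

**Lemma A.2 (Drift).** *For fixed $H,\omega,m$,*

$$\mathbb E\operatorname{tr}e^{H'}\le\operatorname{tr}e^H+\omega g(A_{vw}-m).$$

*Proof.* The trace exponential is convex, so it suffices to treat $\omega=1$. Let $f(x)=\operatorname{tr}\exp(H-\alpha J^2+xJ)$. Convexity gives $f(-x)\ge f(0)-xf'(0)$ and $f(\pm x)\le\frac12(f(0)+f(\pm2x))$. Therefore

$$f(x)\le xf'(0)+\tfrac12\big(f(2x)+f(-2x)\big).\tag{7}$$

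Set $x=\beta(Y_{vw}-m)$. The first term has mean $g(A_{vw}-m)$.

For the second term we use a consequence of Lieb's theorem (Tropp, 2012, Corollary 3.3): for symmetric matrices $G$ fixed and $X$ random,

$$\mathbb E\operatorname{tr}e^{G+X}\le\operatorname{tr}\exp(G+\log\mathbb Ee^X).$$

Take $G=H-\alpha J^2$ and $X=2\zeta xJ$, where $\zeta$ is an independent uniform sign. Then $\log\mathbb Ee^X=(\log\mathbb E\cosh2x)J^2$. By (6),

$$\mathbb E\cosh2x\le\cosh(2\beta)\,e^{4C_0\beta^2/s}\le e^\alpha.$$

Monotonicity of the trace exponential now bounds the mean of the second term in (7) by $\operatorname{tr}e^H$. □

**Lemma A.3 (Spectral control).** *Starting from $H=0$, apply $k$-updates to distinct pairs in a fixed order. Let $\omega_{vw}$ and $m_{vw}$ depend only on earlier observations, and suppose the weights at each vertex sum to at most $2k$. Let $R$ be the symmetric matrix with entries $\omega_{vw}(Y_{vw}-m_{vw})$.*

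*If the final matrix satisfies $\mathbb E\operatorname{tr}e^H\le5n$, then with probability at least $1-5n^{-10}$,*

$$\|R\|\le30C_0\delta\sqrt{nk}.$$

*The condition on $H$ always holds when $m_{vw}=A_{vw}$.*

*Proof.* We have $H\succeq\beta\operatorname{diag}(R,-R)-2k\alpha I$ and $2k\alpha\le4\log n$. Markov's inequality gives $\lambda_{\max}(H)\le11\log n$ with the stated probability. Hence $\|R\|\le15\log n/\beta$, which is the claimed bound. When $m=A$, Lemma A.2 gives $\mathbb E\operatorname{tr}e^H\le2n$. □

In particular, if $\delta\le1$, taking $k=n$ and all weights equal to 1 gives

$$\|Y-A\|\le C\delta n\quad\text{with probability at least }1-5n^{-10}.\tag{8}$$

## B GAUSSIAN OBSERVATIONS AT STRETCH FIVE

Call $(M,b)$ *admissible* if $0\preceq M\prec bI$ and $\operatorname{tr}(bI-M)^{-1}\le1$. The next lemma is the upper-barrier step of Batson et al. (2012).

**Lemma B.1 (Barrier step).** *For admissible $(M,b)$, put $R=((b+1)I-M)^{-1}$ and $\Sigma=R+R^2/\operatorname{tr}R^2$. Then $\operatorname{tr}\Sigma\le2$, and $(M+xx^\top,b+1)$ is admissible whenever $x^\top\Sigma x\le1$.*

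*Proof.* Comparing eigenvalues gives $\operatorname{tr}R+\operatorname{tr}R^2\le\operatorname{tr}(bI-M)^{-1}\le1$, so $\operatorname{tr}\Sigma\le2$. If $x^\top\Sigma x\le1$, then $x^\top Rx<1$, and $R^{-1}-xx^\top$ is positive definite. The Sherman–Morrison formula gives

$$\operatorname{tr}(R^{-1}-xx^\top)^{-1}=\operatorname{tr}R+\frac{x^\top R^2x}{1-x^\top Rx}\le\operatorname{tr}R+\operatorname{tr}R^2\le1.\qquad\square$$

**Proposition B.2 (Stretch exactly five).** *In the Gaussian model there is a polynomial-time estimator with values in $[0,1/5]$ such that, with probability at least $1-Cn^{-8}$,*

$$d(u,v)\le5\widehat d(u,v)\ \text{ for all }u\ne v,\qquad\mathcal L_5\le C\delta.$$

*The same holds when the noise variance is 2.*

*Proof.* Fix $u$. Put $W=V\setminus\{u\}$ and $\lambda=10\sqrt{\log n}$.

**Construction.** Start from $(M,b)=(0,n)$ on $\mathbb R^W$, and visit the vertices of $W$ in increasing order, omitting the last. At vertex $v$, let $W_v$ be the set of later vertices in $W$, and take $\Sigma$ from Lemma B.1. Define

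$$\mathcal E_v=\{x:\operatorname{supp}x\subseteq W_v,\ x^\top\Sigma x\le1\},\qquad\psi_v(q)=\max_{x\in\mathcal E_v}q^\top x.$$

By the minimax theorem,

$$\rho_v:=\max_{x\in\mathcal E_v}\min_{w\in W_v}(Z_{vw}+2\lambda x_w)=\min_q\big\{(Zq)_v+2\lambda\psi_v(q)\big\},\tag{9}$$

where $q$ ranges over probability vectors on $W_v$. Let $x_v$ and $q_v$ be optimizers. Set $m_v=(Zq_v)_u$, and replace $(M,b)$ by $(M+x_vx_v^\top,b+1)$.

**Validity of the radii.** The matrix $\Sigma$ used at $v$ depends only on pairs in $W$ that have an earlier endpoint. It is therefore independent of the noise in rows $u$ and $v$ on the coordinates $W_v$.

Diagonalize the restriction of $\Sigma$ to $W_v$. In that basis, each noise coordinate exceeds $\lambda/\sqrt2$ in absolute value with probability at most $2n^{-12}$, even at variance 2. Since $\operatorname{tr}\Sigma\le2$, both noise vectors lie in $\lambda\mathcal E_v$ except with probability $4n^{-11}$. On this event, the triangle inequality gives

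$$|d(u,v)-m_v|\le\sum_wq_v(w)d(v,w)+\lambda\psi_v(q_v)\le(Zq_v)_v+2\lambda\psi_v(q_v)=\rho_v.\tag{10}$$

Repeat the construction in decreasing order. For each $v$, keep the available pair $(\rho_v,m_v)$ with the smaller radius. Let $\widehat d(u,v)$ be $(m_v+\rho_v)/5$, clipped to $[0,1/5]$. By (10) and $d\le1$, both inequalities in (4) hold.

**Few radii are too large.** In each pass the final $M$ satisfies $M\preceq2nI$. The triangular matrix with rows $x_v$ therefore has norm at most $\sqrt{2n}$. Let $X$ be the sum of the two triangular matrices. By (9),

$$\rho_v\le Z_{vw}+2\lambda X_{vw}\qquad\text{for all distinct }v,w\in W.$$

By (8), the zero-diagonal matrix $Z-d+2\lambda X$ on $W$ has norm at most $C\delta n$.

Let $S=\{v\in W:\rho_v>2d(u,v)\}$. Sum the last display over ordered pairs in $S$, and use $d(v,w)\le d(u,v)+d(u,w)$. This gives

$$(|S|-1)\sum_{v\in S}\rho_v\le2(|S|-1)\sum_{v\in S}d(u,v)+C\delta n|S|.$$

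If $|S|\ge2$, then $\sum_{v\in S}(\rho_v-2d(u,v))\le C\delta n$, and (4) bounds the total error in row $u$ by $C\delta n$. If $|S|\le1$, that error is at most $1\le\delta n$. A union bound over $u$, $v$ and the two passes completes the proof.

It suffices to solve (9) to duality gap $1/n$ and to define $\rho_v$ as the value at $q_v$. This preserves (10) and adds at most 1 to the total error of a row. □

## C CALIBRATED MATCHINGS AND BALL TESTS

**Lemma C.1 (Calibrated matching).** *Let $W\subseteq V$, $\theta\in[0,1]$ and $(\log n)/s\le k\le n$. Using only observations inside $W$, one can compute in polynomial time a symmetric matrix $\Phi\in[0,1]^{W\times W}$ with zero diagonal and the following property.*

*Call $v$ full if $\sum_w\Phi_{vw}\ge k$. With probability at least $1-20n^{-10}$:*

1. *for all $S,T\subseteq W$,*
$$\sum_{v\in S,\,w\in T}\Phi_{vw}(A_{vw}-\theta)\le C\delta\sqrt{nk|S||T|};\tag{11}$$
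2. *for every $S\subseteq W$ containing no full vertex,*
$$\sum_{v,w\in S,\ v\ne w}(1-\Phi_{vw})(\theta-A_{vw})\le C\delta n|S|.\tag{12}$$

*Proof.* Start from $\Phi=0$ and $H_1=H_2=0$, and visit the pairs of $W$ in a fixed order. The matrix $H_1$ receives $k$-updates, and $H_2$ receives $n$-updates.

If an endpoint of the current pair is already full, skip the pair and give both updates weight zero. Otherwise let $g_1,g_2$ be the two slopes, and choose

$$(\Phi_{vw},m_{vw})=\begin{cases}(1,0),&g_1\le0,\\ (0,1),&g_1>0,\ g_2\ge0,\\ \big(g_2/(g_2-g_1),\ \theta\big),&g_1>0>g_2.\end{cases}$$

Then read $Y_{vw}$. Update $H_1$ with weight $\omega^{(1)}_{vw}=\Phi_{vw}$ and $H_2$ with weight $\omega^{(2)}_{vw}=1-\Phi_{vw}$, both with forecast $m_{vw}$.

By Lemma A.2, the conditional drift of $\operatorname{tr}e^{H_1}+\operatorname{tr}e^{H_2}$ is at most

$$\big(\Phi_{vw}g_1+(1-\Phi_{vw})g_2\big)(A_{vw}-m_{vw}).$$

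Since $0\le A_{vw}\le1$, this is nonpositive in all three cases. The expected final sum of traces is therefore at most $4n$. Computing the slopes only to accuracy $n^{-2}$ adds at most 1.

At each vertex, the weights $\omega^{(1)}$ sum to at most $k+1\le2k$, and the weights $\omega^{(2)}$ sum to at most $n$. Apply Lemma A.3 to each family of weights, once with the forecasts $m$ and once with $A$, and subtract. With $\circ$ denoting the entrywise product,

$$\|\omega^{(1)}\circ(A-m)\|\le C\delta\sqrt{nk},\qquad\|\omega^{(2)}\circ(A-m)\|\le C\delta n.$$

Whenever $\omega^{(1)}_{vw}>0$ we have $m_{vw}\le\theta$, which proves (11). Whenever $\omega^{(2)}_{vw}>0$ we have $m_{vw}\ge\theta$. A pair whose endpoints never become full is not skipped, so (12) follows. □

Fix $u$, a scale $t$ and a factor $\kappa>1$. A vertex $v\ne u$ is a *mistake* of a set $\widehat B\subseteq V\setminus\{u\}$ if either $d(u,v)\le t$ and $v\notin\widehat B$, or $d(u,v)>\kappa t$ and $v\in\widehat B$.

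**Proposition C.2 (Ball test).** *Let $\delta\le1$, $0<\eta\le1/8$, $\kappa=5+8\eta$ and $0<t\le1/5$. For each $u$ one can compute in polynomial time a set $\widehat B$ such that, with probability at least $1-Cn^{-9}$:*

1. *$\widehat B$ has at most $C\delta n/(\eta^2t)$ mistakes;*
2. *if $\widehat B\ne\varnothing$, the procedure also returns a probability vector $q$ with $(Aq)_u\le4t$ and $\|q\|_2^2\le t/(\delta n)$.*

*The failure probability can be reduced to $Cn^{-10}$ by enlarging the constant $C_1$ in the proof.*

*Proof.* Put

$$h=\eta t,\qquad\theta=F(2t+h),\qquad k=\frac{C_1\delta n}{\eta^2t},\qquad C_1=\frac{12C_0}{\ell}.$$

If $k>n$, return the empty set. Otherwise $n\ge k\ge\delta^2n=(\log n)/s$, and we apply Lemma C.1 to $W=V\setminus\{u\}$. For each full $v$, let $q_v$ be row $v$ of $\Phi$, normalized to sum to one. Define

$$\widehat B=\{v\text{ full}:(Yq_v)_u\le F(3t+4h)\}.$$

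The vectors $q_v$ are independent of row $u$ and have entries at most $1/k$. The proof of Lemma A.1 with 12 in place of 11 gives failure probability $2n^{-11}$ for each $v$. So, except with probability $2n^{-10}$, every full $v$ satisfies

$$|((Y-A)q_v)_u|\le12C_0\delta\sqrt{n/k}=\ell\eta^2t\sqrt{k/n}\le\ell h.\tag{13}$$

We work on the event where (11)–(13) hold. With this choice of $C_1$ it has probability at least $1-22n^{-10}$. There are three kinds of mistakes.

**Close vertices that are not full.** Let $S$ be their set. Distances inside $S$ are at most $2t$, so $\theta-A_{vw}\ge\ell h$ there. By (12),

$$\ell h\,|S|(|S|-1-k)\le C\delta n|S|.$$

Hence $|S|\le Ck$.

**Distant vertices that are accepted.** Let $T=\{w\in W:d(u,w)\le3t+6h\}$. For an accepted $v$, (5) and (13) give

$$(1-q_v(T))F(3t+6h)\le(Aq_v)_u\le F(3t+6h)-\ell h.\tag{14}$$

Since $F(3t+6h)\le4t$, we obtain $q_v(T)\ge\ell\eta/4$. If $d(u,v)>5t+8h$, every $w\in T$ has $d(v,w)>2t+2h$, and so $A_{vw}-\theta\ge\ell h$. Consequently

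$$\sum_{w\in T}\Phi_{vw}(A_{vw}-\theta)\ge k\ell^2\eta^2t/4.\tag{15}$$

**Close full vertices that are rejected.** Now let $T=\{w\in W:d(u,w)>3t+2h\}$. For such a $v$, (13) gives $(Aq_v)_u\ge F(3t+2h)+\ell h$. Therefore $\sum_{w\in T}q_v(w)A_{uw}\ge\ell h$.

For $w\in T$, put $y=\bar d(v,w)\ge2t+2h$. Then $A_{uw}\le y+t$, and

$$A_{vw}-\theta\ge\ell(y-2t-h)\ge\frac{\ell h}{3t+2h}(y+t)\ge\frac{\ell\eta}4A_{uw}.$$

Thus (15) holds for this $T$ as well.

In each of the last two cases, $T$ does not depend on $v$. Sum (15) over the set $S$ of mistakes of that kind, and apply (11):

$$|S|\,k\ell^2\eta^2t/4\le C\delta n\sqrt{k|S|}.$$

This gives $|S|\le Ck$ and proves the first claim. For the second, take $q=q_v$ for any accepted $v$, and use (14) and $\|q\|_2^2\le1/k$. □

## D FROM BALLS TO DISTANCES

**Lemma D.1 (Summation over scales).** *Let $\kappa>1$, $\eta>0$, $K\ge\kappa(1+\eta)$ and $t_j=\kappa^{-1}(1+\eta)^{-j}$. Fix $u$. For $0\le j<j_\star$, let $\widehat B_j$ have $n_j$ mistakes at scale $t_j$, and set*

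$$\widehat d(u,v)=\sum_{j<j_\star}(t_j-t_{j+1})\mathbf 1\{v\notin\widehat B_j\}.$$

*Then*

$$\sum_{v\ne u}\operatorname{err}_K\big(\widehat d(u,v),\bar d(u,v)\big)\le K\Big(nt_{j_\star}+\sum_{j<j_\star}(t_j-t_{j+1})n_j\Big).$$

*Proof.* Fix $v$ and put $x=\bar d(u,v)$. Let $b$ be the sum of the widths $t_j-t_{j+1}$ over the scales at which $v$ is a mistake.

The widths with $t_j<x$ sum to at most $x$, so $\widehat d(u,v)\le x+b$. Since $\kappa t_0=1\ge x$, the widths with $\kappa t_j<x$ and $j<j_\star$ sum to at least $x/K-t_{j_\star}$. Hence $\widehat d(u,v)\ge x/K-t_{j_\star}-b$. The error at $v$ is therefore at most $K(t_{j_\star}+b)$. □

*Proof of Theorem 3.1.* If $\delta>\varepsilon^2$, the zero estimator suffices. Otherwise put $\eta=\varepsilon/14$ and $\kappa=5+8\eta$, so that $\kappa(1+\eta)\le5+\varepsilon$. Let $j_\star$ be the first index with $t_{j_\star}\le\delta$. Since $\varepsilon^2\ge\delta\ge n^{-1/2}$, we have $j_\star\le Cn$.

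Run Proposition C.2, with failure probability $Cn^{-10}$, for every $u$ and every $j<j_\star$. Its conclusions and (8) all hold with probability at least $1-Cn^{-8}$.

Fix $u$. Let $\tau$ be the smallest scale with $\widehat B_j\ne\varnothing$, and put $\tau=\infty$ if there is none. Set $C_2=32/\ell^2$. We bound $\sum_j(t_j-t_{j+1})n_j$ over three ranges, modifying the sets in the last one.

**Scales below $\tau$.** These sets are empty, so $n_j=|\{v\ne u:d(u,v)\le t_j\}|$. If $t'$ is the largest such scale, every $n_j$ in the range is at most $C\delta n/(\eta^2t')$. The widths sum to at most $t'$, so the contribution is at most $C\delta n/\eta^2$.

**Scales in $[\tau,C_2\tau)$.** Here $n_j\le C\delta n/(\eta^2\tau)$, and the widths sum to at most $C_2\tau$. The contribution is again at most $C\delta n/\eta^2$.

**Scales $t=t_j\ge C_2\tau$.** Let $q$ be the vector returned at scale $\tau$, and replace $\widehat B_j$ by

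$$\{v\ne u:(Yq)_v\le F(3t)\}.$$

For every $w$ we have

$$d(u,v)\le t\ \Rightarrow\ A_{vw}\le F(2t)+\tfrac2\ell A_{uw},\qquad d(u,v)>5t\ \Rightarrow\ A_{vw}\ge F(4t)-\tfrac4\ell A_{uw}.$$

When $d(u,w)\le t$, both implications follow from the triangle inequality. When $d(u,w)>t$, the first follows from $d(v,w)\le2d(u,w)$ and (5), and the second from $F(4t)\le4t\le4A_{uw}/\ell$.

Average over $w\sim q$, and note that $4(Aq)_u/\ell\le16\tau/\ell\le\ell t/2$. A mistake at $v$ therefore requires $|((Y-A)q)_v|\ge\ell t/2$. By (8), which holds for all vectors simultaneously,

$$n_j\le\frac{4\|Y-A\|^2\|q\|_2^2}{\ell^2t_j^2}\le\frac{C\delta n\tau}{t_j^2}.$$

Over this range, $\sum(t_j-t_{j+1})/t_j^2\le\sum(t_{j+1}^{-1}-t_j^{-1})\le2/\tau$. The contribution is at most $C\delta n$.

Lemma D.1 now gives $\mathcal L_{5+\varepsilon}\le C\delta/\varepsilon^2$. □

## E DECONVOLUTION BETWEEN THREE AND FIVE

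**Proposition E.1.** *In the Gaussian model, for $3<K<5$ and all large $n$, a randomized polynomial-time estimator with values in $[0,1]$ has $\mathbb E\mathcal L_K\le\exp(-c_K\sqrt{\log n})$ for every $d$.*

*Proof.* Put

$$\eta=\frac{K-3}7,\quad\kappa=3+2\eta,\quad k=\lfloor\sqrt{\log n}\rfloor,\quad\tau=e^{-\sqrt{\log n}/20},\quad\xi=e^{-k\eta^2/450}.$$

Then $\kappa(1+\eta)\le K$, and both $\tau$ and $\xi$ are $n^{-o(1)}$. Use the scales of Lemma D.1, with $j_\star$ the first index for which $t_{j_\star}\le\tau$. Fix one scale $t>\tau$.

**Localization.** Generate independent standard Gaussians $G_{uv}$, one per pair. The arrays $Z'=Z+G$ and $Z''=Z-G$ are independent, each with mean $d$ and noise variance 2. Apply Proposition B.2 to $Z'$ to obtain $\widehat d_0$, and condition on a value of $Z'$ for which its conclusions hold.

Let $\Gamma_{uw}=\mathbf 1\{\widehat d_0(u,w)\le3t\}$. If $\Gamma_{uw}=1$, then $d(u,w)\le15t$. For each $u$, at most $C\delta n/t=o(\xi n)$ vertices $w$ have $d(u,w)\le2t$ and $\Gamma_{uw}=0$.

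**Polynomial thresholds.** For $a\in\{1,2\}$, define

$$g_a(x)=\sum_{0\le j\le k(a+\eta/2)/15}\binom kj\Big(\frac x{15t}\Big)^j\Big(1-\frac x{15t}\Big)^{k-j}.$$

On $[0,15t]$ this polynomial takes values in $[0,1]$. By Hoeffding's inequality, on that interval $g_a(x)\ge1-\xi$ for $x\le at$, and $g_a(x)\le\xi$ for $x\ge(a+\eta)t$.

Define the real polynomial $\widetilde g_a(z)=\mathbb E\,g_a(z+i\sqrt2\,N)$, where $N$ is a standard Gaussian. All positive powers of a rotation-invariant complex Gaussian have mean zero, so

$$\mathbb E\,\widetilde g_a(Z''_{uw})=g_a(d(u,w)).$$

For complex $z$ we have $|g_a(z)|\le((1+|z|)/t)^k$. Gaussian moment bounds therefore give, for large $n$,

$$\|\widetilde g_a(Z''_{uw})\|_{L^{40}}\le(C\sqrt k/t)^k\le n^{1/16}.$$

**Counting intermediate vertices.** For $u\ne v$, set

$$T_{uv}=\frac1n\sum_{w\ne u,v}\Gamma_{uw}\Gamma_{vw}\,\widetilde g_1(Z''_{uw})\,\widetilde g_2(Z''_{vw}).$$

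The summands are independent, and each has $L^{40}$ norm at most $n^{1/8}$. The Marcinkiewicz–Zygmund inequality gives $\|T_{uv}-\mathbb ET_{uv}\|_{L^{40}}\le Cn^{-3/8}$. A deviation above $n^{-1/4}$ thus has probability at most $Cn^{-5}$. For large $n$, with probability at least $1-n^{-2}$, we have $|T_{uv}-\mathbb ET_{uv}|\le\xi$ for all pairs and all scales.

Take $\widehat B=\{v\ne u:T_{uv}>2\xi\}$. Each summand of $T_{uv}$ has mean in $[0,1]$.

If $d(u,v)>\kappa t$, every $w$ has $d(u,w)\ge(1+\eta)t$ or $d(v,w)\ge(2+\eta)t$. Then $\mathbb ET_{uv}\le\xi$, so $v\notin\widehat B$.

Suppose instead that $v$ lies in $B=\{w\ne u:d(u,w)\le t\}$. All but $\xi n$ vertices of $B$ contribute a summand of mean at least $(1-\xi)^2\ge1/2$. If $|B|>7\xi n$, then $\mathbb ET_{uv}>3\xi$, so $v\in\widehat B$.

There are thus at most $7\xi n$ mistakes at each scale. Lemma D.1 gives $\mathcal L_K\le K(\tau+7\xi)$. The failure events add $O(n^{-2})$ to the expected loss. □

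## F TWO-GROUP LOWER BOUNDS

### F.1 A testing inequality

For all $y,x_0,x_1\ge0$,

$$\operatorname{err}_K(y,x_0)+\operatorname{err}_K(y,x_1)\ge(y-x_0)+(x_1/K-y)=x_1/K-x_0.\tag{16}$$

Fix $0<t\le1/5$ and a partition of $V$ into two groups. Let $\nu$ be a probability measure supported on an interval $[a,a+2t]\subseteq[t,5t]$. The *two-group prior* sets all distances within a group to $2t$ and draws the cross distances independently from $\nu$.

Every outcome is a metric. Indeed, two cross distances sum to at least $2t$ and differ by at most $2t$.

**Lemma F.1.** *In the graph or Gaussian model, consider two such priors, given by $\nu_0,\nu_1$. Suppose their data laws have total variation distance at most $1/2$. Suppose also that $\nu_i(\{x_i\})\ge\pi$ for $i=0,1$, where $x_1>Kx_0$. Then for every estimator and every cross pair,*

$$\sum_{i=0,1}\mathbb E_i\operatorname{err}_K\big(\widehat d(u,v),d(u,v)\big)\ge c\pi(x_1/K-x_0).$$

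*If the groups are balanced, then $\mathcal R_K\ge c\pi(x_1/K-x_0)$.*

*Proof.* Let $Q_x$ be the law of one observation at distance $x$. Let $P_i'$ be the law, under prior $i$, of all observations other than $Z_{uv}$. Given $d(u,v)=x_i$, the data have law $Q_{x_i}\otimes P_i'$.

Both conditional laws dominate the measure $(Q_{x_0}\wedge Q_{x_1})\otimes(P_0'\wedge P_1')$. Its mass is at least $(1-p(0))/2$ in the graph model and at least $1/4$ in the Gaussian model. Integrating (16) against it proves the first claim.

For the second, $\mathcal L_K$ is at least $n^{-2}$ times the sum of the errors, and at least $n^2/4$ ordered pairs are cross pairs. □

### F.2 Proof of Theorem 3.3

**Part 1.** Put $\gamma=(5-K)/2\in(0,2]$. Let $\nu_0$ put mass $\pi$ at $x_0=t$ and the rest at $3t$. Let $\nu_1$ put mass $\pi$ at $x_1=(5-\gamma)t$ and the rest at $(3-\gamma)t$. Choose

$$\pi=\frac{p((3-\gamma)t)-p(3t)}{[p(t)-p(3t)]+[p((3-\gamma)t)-p((5-\gamma)t)]}.$$

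By (2) and monotonicity, $\ell_p\gamma/(4L_p)\le\pi\le1/2$. This choice makes $\int p\,d\nu_0=\int p\,d\nu_1$.

The edges are independent under each prior, so the two graph laws coincide. Since $x_1/K-x_0=\gamma t/K$, Lemma F.1 gives the bound $c\gamma^2t$. Take $t=1/5$.

**Part 2.** Take $t=\frac15(2n^2)^{-1/D}$. Use the same two priors to generate a metric on two groups of $n^2$ atoms, and give it the uniform measure. Each atom has mass $(5t)^D$ and the diameter is below $5t$, so the lower-mass condition holds.

The $n$ sampled atoms are distinct with probability at least $3/4$. For fixed $u\ne v$, with probability at least $1/4$ they are distinct and $u,v$ lie in different groups. Given such a sample, the metric on $V$ follows the two-group prior. The first claim of Lemma F.1 gives expected error at least $c\gamma^2t$ at $(u,v)$, summed over the two priors. Averaging over pairs and over the random space proves the claim.

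**Part 3.** This argument also applies to the Gaussian model. Let $r=c_0\min\{\delta,1\}$. For $u\in V$, let $d^{(u)}$ place $u$ at distance $r$ from all other vertices, with all remaining distances zero. Write $P_u$ for its data law, and $P_0$ for the law under the zero pseudometric.

The inequality $D_{\rm KL}(\operatorname{Ber}(a)\|\operatorname{Ber}(b))\le(a-b)^2/(b(1-b))$, or the Gaussian formula, gives

$$D_{\rm KL}(P_u\|P_0)\le Csnr^2\le\tfrac14\log n$$

when $c_0$ is small. By Fano's inequality and $n\ge16$, every procedure misidentifies a uniformly random $u$ with probability at least $1/2$.

For $u\ne u'$, apply (16) in row $u$. The losses of any fixed output against $d^{(u)}$ and $d^{(u')}$ sum to at least $(n-2)r/(nK)\ge r/(2K)$. An output with loss below $r/(4K)$ would therefore identify $u$. Hence $\mathcal R_K\ge r/(8K)$. □

### F.3 Proof of Theorem 3.2

**The case $K<3$.** Apply Lemma F.1 with $t=1/5$, with $\nu_0=\nu_1$ uniform on $\{t,3t\}$, and with $x_0=t$, $x_1=3t$. This gives $\mathcal R_K\ge c(3-K)$. The zero estimator gives $\mathcal R_K\le1$.

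**The case $K\ge5$.** Since $\mathcal L_K\le\mathcal L_5$, Proposition B.2 gives the upper bound. Part 3 above gives the lower bound.

**The case $3\le K<5$.** Proposition E.1 gives the upper bound for $K>3$. Its estimators satisfy $\mathcal L_3\le\mathcal L_{3+\varepsilon}+\varepsilon$ for every small $\varepsilon>0$, so $\mathcal R_3\to0$.

For the lower bound, put

$$\gamma=\frac{5-K}2\in(0,1],\qquad k=\lceil\sqrt{\log n}\rceil,\qquad t=\tfrac15e^{-3\sqrt{\log n}}.$$

Let $z_j=3-\gamma+j\gamma/k$ for $0\le j\le k$, and let $L_j$ be the Lagrange polynomials for these nodes. Each $x\in\{1,5-\gamma\}$ is within distance 2 of every node, so

$$\sum_j|L_j(x)|\le\sum_j\frac{2^k}{(\gamma/k)^k\,j!\,(k-j)!}\le(4e/\gamma)^k.$$

Writing $[x]$ for the unit point mass at $x$, consider the signed measure

$$[t]-[(5-\gamma)t]-\sum_j\big(L_j(1)-L_j(5-\gamma)\big)[z_jt].$$

It annihilates all polynomials of degree at most $k$. Its positive and negative parts therefore have equal mass, which is at most $1+(4e/\gamma)^k$. Normalize them to obtain $\nu_0$ on $[t,3t]$ and $\nu_1$ on $[(3-\gamma)t,(5-\gamma)t]$.

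These measures share their first $k$ moments. They have atoms of mass $\pi\ge e^{-C_Kk}$ at $x_0=t$ and $x_1=(5-\gamma)t$, respectively.

Let $\varphi$ be the standard Gaussian density. We use the Hermite expansion $\varphi(z-x)=\varphi(z)\sum_jx^j\mathrm{He}_j(z)/j!$ and the bound $\int|\mathrm{He}_j|\varphi\le\sqrt{j!}$. The terms of degree at most $k$ cancel, so

$$\|\varphi*\nu_0-\varphi*\nu_1\|_1\le2\sum_{j>k}\frac{(5t)^j}{\sqrt{j!}}\le4(5t)^{k+1}\le4n^{-3}.$$

There are at most $n^2/4$ unordered cross pairs, so the two data laws have total variation distance at most $1/2$. Lemma F.1 yields

$$\mathcal R_K\ge c\pi\gamma t/K\ge\exp\big(-C_K\sqrt{\log n}\big).\qquad\square$$
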